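# Limits of Uniform Latent Factor Recovery in a Probit Model for High-Dimensional Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Gao, Pan and Wang showed that the common component of a single subject can be consistently estimated in a probit factor model with $n$ subjects, $p$ binary features and $d$ factors. We determine how far this extends to all subjects at once. Throughout, the factors are normal, the thresholds are bounded, and the noise variances stay away from 0 and 1.

For fixed $d\ge2$ and $(\log n)^{5/2}\ll p\ll n/(\log n)^{5/2}$, the largest squared error is asymptotically at least an explicit multiple of $(\log n)^{5/2}/p$. This holds for every loading matrix and every estimator, even one that knows the loadings. The estimator of Shi et al. attains the bound, including its constant, when the loading directions are uniform on the sphere. For growing $d$, nondegenerate loadings and an explicit range of $p$, the best possible order is $(d+\log n)^{5/2}/(d^{3/2}p)$, which decreases in $d$ until $d$ is of order $\log n$.

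Unfavourable loadings cost much more. Let $\kappa$ be the largest permitted ratio of common variance to noise variance. For fixed $d$, strong factors and $p=n^{\xi+o(1)}$, the minimax error diverges if $\xi<\kappa$ and is $n^{-\min(\xi-\kappa,1)+o(1)}$ if $\xi>\kappa$.

## 1. Introduction

A factor model replaces a long feature vector by a few scores for each subject. These scores are then plotted, ranked, clustered or screened for outliers. Such uses involve all subjects together, and often the extreme ones in particular. They therefore call for error bounds that hold uniformly over the sample. For continuous data, bounds of this kind were obtained by Bai [2] and by Fan, Liao and Mincheva [9].

For binary data, Shi, Gao, Pan and Wang [15] proposed a probit factor model. They estimate the loadings from tetrachoric correlations and then fit one probit regression per subject. Their Theorem 4 gives consistency for a fixed subject. It assumes that $p\lesssim n^{\xi}$ for some $\xi<1/2$ and that all factors are bounded by a constant. Recovery of latent traits from many items was also studied by Chang and Stout [4] and by Cui and Xu [8]. Uniform bounds for generalized factor models were developed by Wang [17], Chen and Li [7], and Huang and Gu [11], with row-wise squared errors as small as order $(\log n)/p$. These uniform bounds either assume bounded factors or depend on the smallest curvature of the likelihood over the range of the linear predictor. With a fixed number of normal factors and a probit link, that curvature is a negative power of $n$. The best attainable uniform accuracy is thus left open.

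The closest technical results concern a single binary regression with a Gaussian design and a large coefficient vector. Kuchelmeister and van de Geer [14] and Chardon, Lerasle and Mourtada [5] obtained bounds in which the squared error for the norm grows like the cube of the norm. Chen and Mazumdar [6] proved a matching minimax lower bound for the logistic link. The cubic factor in our rate has the same origin. Indeed, for a logistic link with known Gaussian loadings and no thresholds, a union bound applied to [5] gives the order of our upper bound. Those results do not say whether another design can do better, and they treat neither exact constants nor estimated designs.

This article makes three contributions, all for bounded thresholds and noise variances bounded away from 0 and 1. The first is a lower bound that applies to each loading matrix separately. For fixed $d$, it shows that the order $(\log n)/p$ is out of reach and that uniform consistency requires $p\gg(\log n)^{5/2}$. The second is an example showing that the bound is sharp for $d\ge2$, over a range of $p$ that extends almost to $n$ when $d$ is fixed. With isotropic loadings, the estimator of [15] attains its order. It also attains the exact constant when $d=o(\log n)$ and the error tends to zero. The third is the minimax exponent for a fixed number of strong factors and polynomial $p$. In the worst case $p$ must exceed a power of $n$, and we identify that power.

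Section 2 states the model and the results. Section 3 works out several examples, and Section 4 lists some remaining questions. The proofs are given in the appendices.

## 2. Methodology

### 2.1. The Model and the Uniform Error

For $1\le i\le n$ and $1\le j\le p$, we observe
$$
Y_{ij}=I\big(b_j^\top Z_i+\varepsilon_{ij}>c_j\big),\qquad \|b_j\|^2+\tau_j^2=1. \tag{1}
$$
The factors $Z_i\sim N(0,I_d)$ and the errors $\varepsilon_{ij}\sim N(0,\tau_j^2)$ are mutually independent. Write $B=(b_1,\ldots,b_p)^\top$ and $\Sigma_B=B^\top B/p$. Norms are Euclidean for vectors and spectral for matrices. The standard normal density and distribution function are $\phi$ and $\Phi$. We impose two conditions.

**(A1)** (Thresholds) There is a constant $c_{\max}>0$ such that $|c_j|\le c_{\max}$ for all $j$.

**(A2)** (Noise variances) There are constants $0<\tau_{\min}\le\tau_{\max}<1$ such that $\tau_{\min}\le\tau_j\le\tau_{\max}$ for all $j$.

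These are conditions (C1) and (C3) of [15], and together they imply its condition (C2). We do not impose its condition (C5), which bounds $\max_i\|Z_i\|$ by a constant. The reason is that [15] takes $e_i=BZ_i+\varepsilon_i$ to be normal. With independent normal errors, dividing characteristic functions shows that $BZ_i$ is normal too. The event in (C5) then has vanishing probability. This is harmless for one subject at a time, but it matters for the whole sample.

As in [15], the target is the common component $BZ_i$. For estimators $\widehat M_1,\ldots,\widehat M_n\in\mathbb R^p$, define
$$
\mathcal E=\max_{1\le i\le n}p^{-1}\big\|\widehat M_i-BZ_i\big\|^2 .
$$
Estimators may use all the data and may be randomized. Probabilities include the randomness of the factors. We use the notation
$$
L=\log n,\qquad m=d+L,\qquad s=(m/d)^{1/2},\qquad r^2=\frac{s^3m}{p}=\frac{(d+\log n)^{5/2}}{d^{3/2}\,p}.
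$$
If $B$ and the continuous vectors $e_i$ were available, projecting $e_i$ onto the column space of $B$ would give $\mathcal E=O_p(m/p)$. The additional factor $s^3$ in $r^2$ is thus the price of binary observations.

### 2.2. A Lower Bound for Every Loading Matrix

Put $\alpha_j=\|b_j\|/\tau_j$, $t_j=c_j/\tau_j$ and $w(x)=\phi^2(x)/\{\Phi(x)\Phi(-x)\}$. Define
$$
\rho=\frac1p\sum_{j=1}^p(1-\tau_j^2),\qquad
J=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma\{(d-1)/2\}}\cdot\frac1p\sum_{j=1}^p\frac1{\alpha_j}\int_{\mathbb R}y^2w(y-t_j)\,dy ,
$$
where $J$ is used only for $d\ge2$. The constant in our bound is
$$
C_*=\frac45\Big(\frac65\Big)^{3/2}\frac{\rho}{J}.
$$
It is bounded away from 0 and $\infty$. It depends on the thresholds and the noise variances, but not on the directions of the loadings. The next theorem is proved in Appendix A.1.

**Theorem 1.** *Assume (A1) and (A2). The following statements hold uniformly over all loading matrices, all thresholds, and all estimators, including estimators that use the true parameters.*

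*(1) There are constants $c>0$ and $n_0$ such that, if $n\ge n_0$ and either $d\le L/2$ or $\lambda_{\min}(B^\top B)\ge1$, then*
$$
P\big\{\mathcal E<c\min(r^2,s^2)\big\}\le\exp(-n^{1/4}).
$$

*(2) If $2\le d=o(L)$ and $r=o(s)$, then $P\{\mathcal E<(1-\epsilon)C_*r^2\}\to0$ for every fixed $\epsilon\in(0,1)$.*

The constant can be read as follows. About $\exp(L-R^2/2)$ subjects have $\|Z_i\|\approx R$. Only the features nearly orthogonal to $Z_i$ carry information about its length, so the typical squared error at this radius is proportional to $R^3$. The largest one is then proportional to $R^3(2L-R^2)$, which peaks at $R^2=6L/5$. The subjects that determine the bound therefore lie well inside the extreme radius $\sqrt{2L}$.

### 2.3. Loadings That Attain the Bound

We first recall the estimator of [15]. Let $\widehat c_j=-\Phi^{-1}(n^{-1}\sum_iY_{ij})$. Let $\widehat\Sigma$ be the tetrachoric correlation matrix. It has unit diagonal, and its $(j,k)$ entry makes the bivariate normal tail probability at $(\widehat c_j,\widehat c_k)$ equal to $n^{-1}\sum_iY_{ij}Y_{ik}$. Let $\widehat V$ and $\widehat\Lambda$ contain its $d$ leading eigenvectors and eigenvalues, and put $\widehat B=\widehat V\widehat\Lambda^{1/2}$. The variance estimator of [15] is the diagonal of $\widehat\Sigma-\widehat B\widehat B^\top$, that is, $\widehat\tau_j^2=1-\|\widehat b_j\|^2$. For a fixed $\tau\in(0,\tau_{\min})$, define
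$$
\widehat Z_i=\mathop{\rm argmax}_{z\in\mathbb R^d}\sum_{j:\,\widehat\tau_j>\tau}\log\Phi\Big\{(2Y_{ij}-1)\big(\widehat b_j^\top z-\widehat c_j\big)/\widehat\tau_j\Big\},\qquad \widehat M_i=\widehat B\widehat Z_i. \tag{2}
$$

Our example keeps the thresholds and noise variances arbitrary and spreads out the directions.

**(A3)** (Loading directions) The pairs $(c_j,\tau_j)$ are deterministic. The directions $b_j/\|b_j\|$ are independent and identically distributed, and are independent of the factors and errors. Their density relative to the uniform law on the unit sphere lies in $[1/K,K]$ for a constant $K\ge1$.

We call the loadings isotropic when $K=1$. The admissible range of $p$ is expressed through
$$
\omega^2=\frac{sm}{p}+\frac{psmL}{n}.
$$
The following theorem is proved in Appendix A.2. Its probabilities include the draw of the loadings.

**Theorem 2.** *Assume (A1)–(A3) and $d\ge2$, and consider the estimator (2).*

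*(1) There are constants $\omega_0,c,C>0$ such that, if $\omega\le\omega_0$, then with probability at least $1-C/n$ every $\widehat Z_i$ exists and is unique, and $cr^2\le\mathcal E\le Cr^2$.*

*(2) If the loadings are isotropic, $d=o(L)$, $r\to0$ and $\omega\to0$, then $\mathcal E/(C_*r^2)\xrightarrow{p}1$.*

For fixed $d$, the growth conditions in part (2) reduce to $L^{5/2}\ll p\ll n/L^{5/2}$. In this range, no change of estimator or of loading directions can improve even the leading constant. Knowing the parameters does not improve it either.

### 2.4. The Least Favourable Loadings

Theorem 2 works because every direction is nearly orthogonal to many loadings. When this fails, some subjects respond almost deterministically to all features. The next result, proved in Appendix A.3, shows that the cost is then polynomial.

**Proposition 1.** *Assume (A1) and (A2). Let $d$ be fixed and $p\le n^{\xi+o(1)}$. Suppose that, for a constant $a>0$ and each $n$, some unit vector $u_0$ satisfies $|b_j^\top u_0|\ge a\tau_j$ for all $j$. Then every estimator, even one that uses the true parameters, satisfies the following with probability tending to one.*

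*(1) If $\xi<a^2$, then $\mathcal E\ge cL$ for a constant $c>0$.*

*(2) If $\xi\ge a^2$ and $\epsilon>0$ is fixed, then $\mathcal E\ge n^{a^2-\xi-\epsilon}$.*

This obstruction determines the minimax exponent. Fix $d\ge1$ and $0<\lambda<(1-\tau_{\min}^2)/d$. Let $\Theta$ be the set of parameters satisfying (A1), (A2) and the strong factor condition $\lambda_{\min}(\Sigma_B)\ge\lambda$. Put
$$
\kappa=(1-\tau_{\min}^2)/\tau_{\min}^2 .
$$

**Theorem 3.** *Let $d$ be fixed and $p=n^{\xi+o(1)}$ for a constant $\xi>0$.*

*(1) If $\xi<\kappa$, then $\inf_{\widehat M}\sup_\Theta P(\mathcal E\ge cL)\to1$ for a constant $c>0$.*

*(2) If $\xi>\kappa$, put $\nu=\min(\xi-\kappa,1)$. For every $\epsilon>0$,*
$$
\liminf_{n\to\infty}\,\inf_{\widehat M}\sup_\Theta P\big(\mathcal E\ge n^{-\nu-\epsilon}\big)\ge\frac12 .
$$
*Conversely, an estimator that uses only the data and $d$ satisfies $\sup_\Theta P(\mathcal E>n^{-\nu+\epsilon})\to0$ for every $\epsilon>0$.*

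The proof and the estimator are given in Appendix A.4. The trivial estimator $\widehat M_i=0$ has $\mathcal E=O_p(L)$. Below the threshold $\kappa$, the data therefore do not improve the worst-case order at all.

## 3. Examples

### 3.1. More Factors Can Help

Take $p=\lceil L^2\rceil$. For fixed $d$, Theorem 1 gives $\mathcal E\ge cL^{1/2}$ with high probability, whatever the loadings and the estimator. For $d=\lceil L\rceil$ and isotropic loadings, Theorem 2 gives $\mathcal E=O_p(1/L)$. The signal strength $E(p^{-1}\|BZ_i\|^2)=\rho$ is the same in both cases. More generally, $r^2$ decreases in $d$ up to $d=3L/2$.

### 3.2. Eigenvalues Do Not Determine the Error

Take $d=2$, $c_j=0$, $\tau_j^2=1/2$ and $p=\lfloor n^{1/3}\rfloor$. With isotropic loadings, the error of (2) has order $L^{5/2}n^{-1/3}$. Now let half of the features load only on the first factor, and the rest only on the second. By Step 1 of Appendix A.4, every estimator then has $\mathcal E\ge cL$ with probability tending to one.

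Both models satisfy (C1)–(C4) of [15]. They have the same row norms, and $\Sigma_B\to I_2/4$ in both. Conditions on eigenvalues and row norms therefore cannot separate them.

### 3.3. Finitely Many Directions

When $d=1$, Proposition 1 applies to every loading vector with $a=\min_j\alpha_j$. Hence $d\ge2$ is necessary in Theorem 2.

For fixed $d\ge2$, suppose that the loadings lie on a fixed number $k$ of lines through the origin. Jiang and Polyanskii [12] proved that zones covering a sphere have total width at least $\pi$. It follows that for any $k$ unit vectors, some unit vector has absolute inner product at least $\sin\{\pi/(2k)\}$ with each of them. Proposition 1 then applies with $a=\sin\{\pi/(2k)\}\min_j\alpha_j$. Thus every such arrangement needs polynomially many features.

Finally, the variance range $0.2\le\tau_j^2\le0.8$ used in the simulations of [15] gives $\kappa=4$. Over the corresponding class, the threshold for uniform consistency is $p=n^{4+o(1)}$, while condition (C4) of [15] keeps $p$ below $n^{1/2}$.

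## 4. Conclusions

With normal factors, the uniform error in the probit factor model is governed by the geometry of the loadings. For fixed $d\ge2$, the number of features needed for consistency ranges from just above $(\log n)^{5/2}$ in the best case to $n^{\kappa+o(1)}$ in the worst case.

Several questions remain. First, Theorem 2 does not cover $p\gtrsim n$, where the error in the estimated parameters can no longer be neglected by our argument. Second, we have not found the exact constant when $d$ is proportional to $\log n$, or settled the boundary case $\xi=\kappa$. Third, Theorem 1 uses bounded thresholds. Very rare features are informative about extreme subjects, and it would be useful to know how much they can lower the error.

## Appendix A. Proof of the Main Theoretical Results

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\tau$ and on the constants in the assumptions. Write
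$$
x_j=\sqrt d\,b_j/\|b_j\|,\qquad a_j=b_j/\tau_j=\alpha_jx_j/\sqrt d,\qquad A=(a_1,\ldots,a_p)^\top ,
$$
so that $P(Y_{ij}=1\mid Z_i)=\Phi(a_j^\top Z_i-t_j)$. Define $\widehat a_j=\widehat b_j/\widehat\tau_j$, $\widehat t_j=\widehat c_j/\widehat\tau_j$ and $\widehat A$ accordingly.

Let $\mu$ be the uniform law on the unit sphere, and let $X$ be distributed as $\sqrt d\,u_1$ under $\mu$. Put $\psi=-\log\Phi$ and $\ell(x)=\log\{\Phi(x)/\Phi(-x)\}$, and define
$$
\bar w(\eta,h)=\max_{|x-\eta|\le|h|}\ell'(x)^2\cdot\max_{|x-\eta|\le|h|}\Phi(x)\Phi(-x),\qquad G_k(y,t)=y^2\bar w(y-t,ky).
$$
Note that $\bar w(\eta,0)=w(\eta)$. We use three facts and two lemmas, all verified in Appendix B.

**(F1)** We have $0<\psi''<1$, $(1+|v|)^3|\psi'''(v)|\le C$ and $0<\ell'(v)\le C(1+|v|)$. Moreover, with $v_+=\max(v,0)$,
$$
|\psi'(v)|+(1+|v|)\psi''(v)\le C(1+|v|)\exp(-v_+^2/4).
$$

**(F2)** We have $EX^2=1$, $EX^4\le3$, $E|X|^q\le(C\sqrt q)^q$ for $q\ge1$, and $E\exp(-y^2X^2)\le C/y$ for $y>0$. For $d\ge2$, the density of $X$ lies between two absolute positive constants on $[-1,1]$.

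**(F3)** For $S\ge1$ and $0\le k\le1/2$, the quantity $\bar N(S,k)=(S/p)\sum_jEG_k(\alpha_jSX,t_j)$ is at most $C$. It equals $J+o(1)$ as $S\to\infty$ and $k\to0$, uniformly in $d\ge2$, in $p$ and in the parameters.

**Lemma 1.** *Let $\delta,h_0,V_0,\pi_0>0$ and $R_0\ge\sqrt d+h_0$. For a unit vector $u$ with $Bu\ne0$, put*
$$
h(u)=\frac{\delta}{(u^\top\Sigma_Bu)^{1/2}},\qquad V(R,u)=\sum_{j=1}^p\{h(u)a_j^\top u\}^2\,\bar w\big(Ra_j^\top u-t_j,\ h(u)a_j^\top u\big).
$$
*Suppose that $\mu\{u:h(u)\le h_0,\ V(R,u)\le V_0\}\ge\pi_0$ for every $R\in[R_0,R_0+1]$. Then every estimator satisfies $P(\mathcal E<\delta^2)\le\exp(-\pi_0e^H/4)$, where*
$$
H=L-(R_0+1+h_0)^2/2-V_0/2-V_0^{1/2}.
$$

**Lemma 2.** *Assume (A1) and (A2). Suppose that $\log p\le CL$ and that the eigenvalues of $d\Sigma_B$ lie between two positive constants. Put $\beta=d/p+d(L/n)^{1/2}$, and suppose that $\beta$ is below a sufficiently small constant. Then the following holds with probability at least $1-1/n$. The parameter estimates exist and, after multiplying $\widehat B$ on the right by an orthogonal matrix,*
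$$
\max_j\big(\|\widehat b_j-b_j\|+|\widehat\tau_j-\tau_j|+|\widehat c_j-c_j|\big)\le C\beta,\qquad \|\widehat B-B\|+\|\widehat A-A\|\le C\beta(p/d)^{1/2}.
$$

### Appendix A.1. Proof of Theorem 1

The proof has four steps. Step 1 finds, for an arbitrary loading matrix, many directions in which the length of the factor is hard to estimate. Steps 2 and 3 prove part (1), and Step 4 proves part (2).

**Step 1.** Fix $\gamma\in(0,1/4]$. Given $\delta$ and $R_0$, put $h_0^2=d\delta^2/(\rho\gamma)$ and $k=h_0/R_0$. Our choices below will satisfy $k\le1/2$ and $R_0\ge\sqrt d+h_0$. For $R\in[R_0,R_0+1]$ and $S=R/\sqrt d$, define
$$
Q(u)=\frac{d\,u^\top\Sigma_Bu}{\rho}=\frac1{p\rho}\sum_j\|b_j\|^2(x_j^\top u)^2,\qquad N(u)=\frac Sp\sum_jG_k(\alpha_jSx_j^\top u,t_j).
$$
Under $\mu$, each $x_j^\top u$ is distributed as $X$. Hence $N$ has mean $\bar N=\bar N(S,k)$ and $Q$ has mean 1. By Jensen's inequality and (F2), $Q$ has second moment at most 3.

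Let $\mathcal U=\{u:Q(u)\ge\gamma+(1-2\gamma)N(u)/\bar N\}$. The Cauchy–Schwarz inequality gives
$$
\gamma=\int\big\{Q-\gamma-(1-2\gamma)N/\bar N\big\}\,d\mu\le\int_{\mathcal U}Q\,d\mu\le\{3\mu(\mathcal U)\}^{1/2}.
$$
Thus $\mu(\mathcal U)\ge\gamma^2/3$. For $u\in\mathcal U$ we have $h(u)^2=d\delta^2/\{\rho Q(u)\}\le h_0^2$, and so $h(u)/R\le k$. Consequently,
$$
V(R,u)\le\frac{h(u)^2}{R^2}\cdot\frac{pN(u)}S=\frac{\delta^2pN(u)}{\rho S^3Q(u)}\le\frac{\delta^2p\,d^{3/2}\bar N}{(1-2\gamma)\rho R_0^3}. \tag{3}
$$
We may therefore use Lemma 1 with $\pi_0=\gamma^2/3$.

**Step 2.** Suppose that $d\le L/2$. Take $\gamma=1/4$, $R_0=\sqrt L$ and $\delta^2=c\min(r^2,s^2)$. For small $c$, we have $h_0^2\le4cm/\rho\le L/100$. By (3) and (F3), we may also take $V_0=L/10$. Then
$$
H\ge L-(1.1\sqrt L+1)^2/2-L/20-(L/10)^{1/2}=0.345L-O(\sqrt L).
$$
Lemma 1 now gives part (1).

**Step 3.** Suppose that $d>L/2$ and $B^\top B\succeq I_d$. Then $r^2\le3^{5/2}d/p$. Reveal the vectors $e_i=BZ_i+\varepsilon_i$ to the estimator, and let $D={\rm diag}(\tau_j^2)$. Given these vectors, the factors are independent and normal, with covariance
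$$
(I_d+B^\top D^{-1}B)^{-1}\succeq(\tau_{\min}^2/2)(B^\top B)^{-1}.
$$
The conditional covariance of $BZ_i$ thus has $d$ eigenvalues at least $\tau_{\min}^2/2$. By Anderson's inequality [1], a normal law gives the most mass to a ball of given radius when the ball is centred at the mean. Therefore
$$
P(\mathcal E<cd/p)\le\big\{P(\tau_{\min}^2\chi_d^2/2<cd)\big\}^n\le2^{-n}
$$
for small $c$. This completes part (1).

**Step 4.** For part (2), take $\gamma=\epsilon/4$, $R_0^2=6L/5$ and $\delta^2=(1-\epsilon)C_*r^2$. The assumptions give $m\sim L$, $h_0=o(\sqrt L)$, $k\to0$ and $S\to\infty$. Note that $(1-\epsilon)/(1-2\gamma)\le1-\epsilon/2$. By (3) and (F3), we may take $V_0=\{1-\epsilon/2+o(1)\}\,4L/5$. Hence
$$
H=L-3L/5-(1-\epsilon/2)\,2L/5+o(L)=\epsilon L/5+o(L)\to\infty .
$$
Lemma 1 completes the proof. ∎

### Appendix A.2. Proof of Theorem 2

The proof has six steps. Steps 1 and 2 control the effect of the estimated parameters. Steps 3 and 4 bound the score and the curvature, which gives part (1). They follow the convex localization scheme of [5], and Step 4 uses the small-ball method [13]. Steps 5 and 6 identify the constant.

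**Step 1.** We have $d\Sigma_B=p^{-1}\sum_j\|b_j\|^2x_jx_j^\top$, and its expectation has eigenvalues in $[\rho/K,\rho K]$. The vectors $x_j$ are sub-Gaussian by (F2). Bernstein's inequality on a $1/4$-net of the sphere therefore gives
$$
\|d\Sigma_B-E(d\Sigma_B)\|\le C(m/p)^{1/2}\le C\omega \tag{4}
$$
with probability at least $1-2/n$. For small $\omega_0$, it follows that $\lambda_{\min}(B^\top B)\ge cp/d\ge1$ and $\|A\|+\|B\|\le C(p/d)^{1/2}$. Also, $r\le\omega s$. The lower bounds in both parts thus follow from Theorem 1, applied conditionally on $B$.

The definition of $\omega$ gives $p\le n$ and
$$
\beta ps^2=m+mp(L/n)^{1/2}\le2\omega(pm/s)^{1/2}. \tag{5}
$$
In particular $\beta\le2\omega^2$, so Lemma 2 applies. Its rotation leaves $\widehat B\widehat Z_i$ unchanged, and its conclusion implies $\widehat\tau_j>\tau$ for all $j$. Finally, $E\exp(\|Z_i\|^2/3)=3^{d/2}$ gives $\max_i\|Z_i\|^2\le6m$ with probability at least $1-1/n$. Let $\Omega$ be the intersection of these events, so that $P(\Omega)\ge1-C/n$.

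**Step 2.** Fix a subject $i$ and a value $Z_i=z$ with $0<\|z\|^2\le6m$. Probability calculations for this subject are conditional on $Z_i=z$ only, so the pairs $(x_j,Y_{ij})$ are independent over $j$. The event $\Omega$ enters only through deterministic inequalities. Put
$$
u=z/\|z\|,\qquad S=\max(1,\|z\|/\sqrt d)\le\sqrt6\,s,\qquad T=I_d+(S-1)uu^\top .
$$
Let $W=\sqrt d\,AT$, with rows $W_j=\alpha_jTx_j$. Write $\eta_j=a_j^\top z-t_j$, $\varsigma_j=2Y_{ij}-1$ and $v_j=\varsigma_j\eta_j$. At the candidate value $z'=z+\sqrt d\,T\zeta$, the negative log-likelihood with the true parameters is
$$
F(\zeta)=\sum_j\psi(v_j+\varsigma_jW_j^\top\zeta).
$$
Let $\widehat F$ and $\widehat W$ be the corresponding quantities with $\widehat a_j,\widehat t_j$ in place of $a_j,t_j$.

Suppose that $\|\zeta\|\le1$, so that $\|z'\|\le2\sqrt d\,S$. We have $\nabla F(\zeta)=W^\top g$, where $g_j=\varsigma_j\psi'\{\varsigma_j(a_j^\top z'-t_j)\}$. Similarly, $\nabla\widehat F(\zeta)=\widehat W^\top\widehat g$. On $\Omega$, (F1) and Lemma 2 give
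$$
\|W\|+\|g\|\le CS\sqrt p,\qquad\|\widehat W-W\|+\|\widehat g-g\|\le C\beta S\sqrt p .
$$
Together with (5) and $S\le\sqrt6\,s$, this yields
$$
\sup_{\|\zeta\|\le1}\|\nabla\widehat F(\zeta)-\nabla F(\zeta)\|\le C\beta pS^2\le C\omega(pm/S)^{1/2}. \tag{6}
$$

**Step 3.** Let $U_j$ be any function of $(x_j,Y_{ij})$ with $|U_j|\le C(1+|v_j|)\exp\{-(v_j)_+^2/4\}$. Since $P(v_j<0\mid x_j)\le\exp(-\eta_j^2/2)$, for integers $q\ge2$ we have
$$
E(|U_j|^q\mid x_j)\le C^q(1+|\eta_j|)^q\exp(-\eta_j^2/4)\le(C\sqrt q)^q\exp(-\eta_j^2/8).
$$
We claim that every unit vector $\zeta$ satisfies
$$
E|U_jW_j^\top\zeta|^q\le C^qq!/S. \tag{7}
$$
It suffices to treat uniform directions, because (A3) changes this expectation by a factor of at most $K$. For $S=1$, the claim follows from (F2).

For $S>1$, we have $u^\top W_j=\eta_j+t_j=\alpha_jSx_j^\top u$. Hence $|W_j^\top\zeta|\le|\eta_j|+C+C|\zeta^\top x_j^\perp|$, where $\perp$ denotes projection onto the orthogonal complement of $u$. Given $x_j^\top u$, the vector $x_j^\perp$ is uniform on a sphere of radius at most $\sqrt d$ in dimension $d-1$. The conditional $q$th absolute moment of $\zeta^\top x_j^\perp$ is therefore at most $(C\sqrt q)^q$. Thus the left side of (7) is at most $(Cq)^qE\exp(-\eta_j^2/16)$. By (F2), this is at most $(Cq)^q/S$, which proves (7).

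We now use Bernstein's inequality in moment form [3, Theorem 2.10]. Under (7), the centred sum of the $U_jW_j^\top\zeta$ exceeds $C\{(py/S)^{1/2}+y\}$ in absolute value with probability at most $2e^{-y}$. Take $y=2m$ and a $1/2$-net with at most $5^d$ points. Since $Sm\le Cp$, with probability at least $1-2n^{-2}$,
$$
\Big\|\sum_j\{U_jW_j-E(U_jW_j)\}\Big\|\le C(pm/S)^{1/2}. \tag{8}
$$
By (F1), we may choose $U_j=\varsigma_j\psi'(v_j)$, which has mean zero given $x_j$. This gives $\|\nabla F(0)\|\le C(pm/S)^{1/2}$.

**Step 4.** Let $\mathcal J=\{j:S|x_j^\top u|\le1\}$. By (F2), each index belongs to $\mathcal J$ with probability at least $c/S$. Since $p/S\ge cm/\omega^2$, Chernoff's bound gives $|\mathcal J|\ge cp/S$ with probability at least $1-n^{-2}$.

Given $\mathcal J$, the vectors $Tx_j$ with $j\in\mathcal J$ are independent and identically distributed. We claim that $P(|\zeta^\top Tx_j|\ge c\mid j\in\mathcal J)\ge c$ for every unit vector $\zeta=\zeta_1u+\zeta^\perp$. At the cost of a factor $K^2$, we may again assume uniform directions. Write
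$$
\zeta^\top Tx_j=\zeta_1Sx_j^\top u+(\zeta^\perp)^\top x_j^\perp .
$$
If $\zeta_1^2\ge1/2$, the first term exceeds a constant in absolute value with probability at least $c$, by the density bound in (F2). Otherwise the second term does so by the Paley–Zygmund inequality, because $\|x_j^\perp\|^2\ge d-1$. By the symmetry $x_j^\perp\mapsto-x_j^\perp$, requiring that the two terms do not have opposite signs costs at most a factor $1/2$. This proves the claim.

The sets $\{x:|\zeta^\top x|\ge c\}$ form a class of VC dimension $O(d)$. Their empirical frequencies over $\mathcal J$ are therefore uniformly within $C(m/|\mathcal J|)^{1/2}\le C\omega$ of their probabilities, except with probability $n^{-2}$. This follows from [16, Theorem 8.3.23] and the bounded differences inequality. Thus, simultaneously for all $\zeta$, at least $cp/S$ indices in $\mathcal J$ satisfy $|W_j^\top\zeta|\ge c\|\zeta\|$.

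The expression $y\{\psi'(v_j+y)-\psi'(v_j)\}$ is always nonnegative. For $j\in\mathcal J$ it is at least $c\min(y^2,1)$, because $|v_j|\le C$. Hence
$$
\zeta^\top\{\nabla F(\zeta)-\nabla F(0)\}\ge c(p/S)\|\zeta\|^2\qquad\text{for }\|\zeta\|\le1 .
$$
By (6) and Step 3, we have $\zeta^\top\nabla\widehat F(\zeta)>0$ on a sphere of radius $C(Sm/p)^{1/2}$. This radius is at most 1 for small $\omega_0$. The function $\widehat F$ is strictly convex, since $\widehat A$ has full column rank. It thus has a unique minimizer $\widehat\zeta$, and
$$
\|\widehat\zeta\|\le C(Sm/p)^{1/2}. \tag{9}
$$
Now $\widehat Z_i=z+\sqrt d\,T\widehat\zeta$. By Lemma 2 and the last inequality in (6),
$$
\widehat B\widehat Z_i-Bz=\sqrt d\,BT\widehat\zeta+(\widehat B-B)\widehat Z_i,\qquad p^{-1/2}\|(\widehat B-B)\widehat Z_i\|\le C\beta S\le C\omega(Sm/p)^{1/2}. \tag{10}
$$
It follows that
$$
p^{-1}\|\widehat B\widehat Z_i-Bz\|^2\le CS^3m/p\le Cr^2. \tag{11}
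$$
A union bound over $i$ proves part (1).

**Step 5.** Assume the conditions of part (2), and fix a small $\epsilon>0$. Since $s\to\infty$, (11) shows that subjects with $\|z\|^2\le\epsilon L$ contribute at most $C\epsilon^{3/2}r^2\le C_*r^2$. Since $d=o(L)$, Chernoff's bound shows that no subject has $\|z\|^2>2(1+\epsilon)L$, with probability tending to one. It remains to treat
$$
\epsilon L\le\|z\|^2\le2(1+\epsilon)L .
$$
In this range $S\asymp s\to\infty$. All remainder terms below are uniform over the range.

Write $y_j=u^\top W_j=\eta_j+t_j$. For $|\zeta_1|\le1/4$ and any real $h$, we claim that
$$
|y_j|\,\big|\psi'(v_j+\varsigma_jy_j\zeta_1+h)-\psi'(v_j)-\psi''(v_j)(\varsigma_jy_j\zeta_1+h)\big|\le C(\zeta_1^2+h^2). \tag{12}
$$
For bounded $|y_j|$, this follows from the boundedness of $\psi'''$. For large $|y_j|$ and $|h|\le|y_j|/4$, all intermediate arguments have absolute value at least $|y_j|/4$. By (F1), the left side is then at most $C|y_j|^{-2}(y_j^2\zeta_1^2+h^2)$. For $|h|>|y_j|/4$, the bound $0<\psi''<1$ shows that it is at most $8h^2$. This proves (12).

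Write $\widehat\zeta=\widehat\zeta_1u+\widehat\zeta^\perp$, and sum (12) with $h=\varsigma_jW_j^\top\widehat\zeta^\perp$. Since $W\widehat\zeta^\perp=\sqrt d\,A\widehat\zeta^\perp$, we obtain
$$
\big|u^\top\{\nabla F(\widehat\zeta)-\nabla F(0)-\nabla^2F(0)\widehat\zeta\}\big|\le Cp\|\widehat\zeta\|^2\le CSm\le Cr(pm/S)^{1/2}. \tag{13}
$$

Next, $\nabla^2F(0)u=\sum_jy_j\psi''(v_j)W_j$, and (8) applies with $U_j=y_j\psi''(v_j)$. Given $x_j$, both $\psi''(v_j)$ and $\psi'(v_j)^2$ have mean $w(\eta_j)$. By the symmetry $x_j^\perp\mapsto-x_j^\perp$ and (F3), the vector $\nabla^2F(0)u$ has mean $\mathcal Iu$, where
$$
\mathcal I=\sum_jE\{y_j^2w(\eta_j)\}=\{1+o(1)\}\,pJ/S .
$$
Put $\Delta=u^\top\nabla F(0)$. Combining $\nabla\widehat F(\widehat\zeta)=0$ with (6), (8), (9) and (13) gives $\mathcal I\widehat\zeta_1=-\Delta+o\{(pm/S)^{1/2}\}$. Equivalently,
$$
\mathcal I^{1/2}\widehat\zeta_1=-\mathcal I^{-1/2}\Delta+o(\sqrt L). \tag{14}
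$$

**Step 6.** The variable $\Delta$ is a sum of independent centred terms with total variance $\mathcal I$. Expanding the exponential and using (7), we get
$$
\log E\exp(\theta\Delta)\le\theta^2\mathcal I/2+C|\theta|^3p/S
$$
for small $|\theta|$. Let $q(z)=2(1+\epsilon)L-(1-\epsilon)\|z\|^2$, which is positive in our range. The choices $\theta=\pm\{q(z)/\mathcal I\}^{1/2}$ tend to zero and give
$$
P\{\Delta^2>q(z)\mathcal I\mid Z_i=z\}\le2\exp\{-q(z)/2+o(L)\}.
$$
Integrating over $z$ and summing over $i$, the probability that any subject in our range has $\Delta^2>q(z)\mathcal I$ is at most
$$
2n^{-\epsilon+o(1)}E\exp\{(1-\epsilon)\|Z_1\|^2/2\}=2n^{-\epsilon+o(1)}\epsilon^{-d/2}\to0 .
$$

In (10), we have $\sqrt d\,BT\widehat\zeta=\widehat\zeta_1Bz+\sqrt d\,B\widehat\zeta^\perp$. By (9) and (10), the terms other than $\widehat\zeta_1Bz$ have norm $O(\sqrt p\,r/S)=o(\sqrt p\,r)$. By (4), $p^{-1}\|Bz\|^2=\{\rho+o(1)\}S^2$. Hence (14) gives, simultaneously for these subjects,
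$$
p^{-1}\|\widehat B\widehat Z_i-Bz\|^2\le\frac{\rho\,\|z\|^3q(z)}{Jp\,d^{3/2}}+o(r^2)\le\Big\{\frac{(1+\epsilon)^{5/2}}{(1-\epsilon)^{3/2}}+o(1)\Big\}C_*r^2 .
$$
The last inequality holds because $\|z\|^3q(z)$ is largest at $\|z\|^2=6(1+\epsilon)L/\{5(1-\epsilon)\}$. Since $\epsilon$ is arbitrarily small, part (2) follows. ∎

### Appendix A.3. Proof of Proposition 1

Fix a small $\gamma>0$. The vectors $a_j$ are bounded. There is thus a cap around $u_0$, of $\mu$-measure bounded below, on which $\min_j|a_j^\top u|\ge(1-\gamma)a$. For $d=1$ this cap is $\{u_0\}$. On the cap we also have $u^\top\Sigma_Bu\ge c$, so $h(u)\le C\delta$.

Apply Lemma 1 with $R_0=(1-2\gamma)\sqrt{2L}$, $h_0=\gamma\sqrt{2L}$ and $\delta\le ch_0$. For large $n$, every argument $x$ in the maxima defining $V(R,u)$ satisfies
$$
(1-4\gamma)a\sqrt{2L}\le|x|\le C\sqrt L .
$$
By (F1) and the normal tail bound, we may take $V_0=C\delta^2pL\,n^{-a^2(1-4\gamma)^2}$.

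For part (1), choose $\delta=ch_0$. For part (2), choose $\delta^2=n^{a^2-\xi-\epsilon}$. In either case $V_0\to0$ if $\gamma$ is small enough. Then $H=\{1-(1-\gamma)^2\}L+O(\sqrt L)\to\infty$, and the conclusion follows. ∎

### Appendix A.4. Proof of Theorem 3

Steps 1 and 2 prove the lower bounds. Step 3 constructs the estimator, and Step 4 bounds its error.

**Step 1.** Divide the features into $d$ blocks whose sizes differ by at most one. In block $k$, let $b_j$ be $(1-\tau_{\min}^2)^{1/2}$ times the $k$th coordinate vector. Set all thresholds to zero. This parameter belongs to $\Theta$ for large $p$.

The first block is a one-factor model. The other blocks are independent of it and of its factors, so they only supply randomization. Its loss is at most $C\mathcal E$. Proposition 1 with one factor and $a^2=\kappa$ therefore proves part (1). It also proves the lower bound in part (2) when $\nu=\xi-\kappa$.

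**Step 2.** Keep this matrix $B$, fix a unit vector $u$, and put $h=n^{-1/2-\epsilon/4}$. Compare the thresholds $c_j=0$ with the thresholds $c_j=hb_j^\top u$. Under the second choice, write $Z_i'=Z_i-hu$. The data are then the same function of $(Z_i',\varepsilon_i)_{i\le n}$ as they are of $(Z_i,\varepsilon_i)_{i\le n}$ under the first choice. The targets, however, are shifted by $hBu$.

For large $n$, we have $p^{-1}\|hBu\|^2\ge\lambda h^2>4n^{-1-\epsilon}$. On this common sample space, the two events $\{\mathcal E<n^{-1-\epsilon}\}$ are therefore disjoint. The two laws differ in total variation by at most $h\sqrt n\to0$. The two success probabilities thus sum to at most $1+o(1)$. This proves the lower bound when $\nu=1$.

**Step 3.** Split the subjects into two halves. To treat the subjects in one half, compute $\widehat B$, $\widehat a_j$ and $\widehat t_j$ from the other half. Partition $\mathbb R^{d+1}$ into cubes of side $L^{-2}$, and group the features according to the cube containing $(\widehat a_j,\widehat t_j)$. Call a group $G$ large if $|G|\ge p/L^{2d+3}$. Let $\bar a_G$ and $\bar Y_{iG}$ be the averages of $\widehat a_j$ and $Y_{ij}$ over $G$.

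Choose large groups $G_1,\ldots,G_d$ that maximize $|\det(\bar a_{G_1},\ldots,\bar a_{G_d})|$. Define
$$
\Psi_k(z)=\Phi^{-1}\Big\{\frac1{|G_k|}\sum_{j\in G_k}\Phi(\widehat a_j^\top z-\widehat t_j)\Big\},\qquad
\widetilde Z_i\in\mathop{\rm argmin}_{\|z\|\le2\sqrt L}\ \sum_{k=1}^d\big\{\Psi_k(z)-\Phi^{-1}(\bar Y_{iG_k})\big\}^2 .
$$
The estimator is $\widehat M_i=\widehat B\widetilde Z_i$. It is set to zero if any of these quantities is undefined.

**Step 4.** Condition on the half used for parameter estimation, and suppose that the conclusion of Lemma 2 holds. We rotate the estimates as in that lemma, keeping the groups fixed. This does not change $\widehat M_i$. Here $\beta\le C\{1/p+(L/n)^{1/2}\}$, which is polynomially small.

At most $CL^{2d+2}$ cubes are occupied, so only $O(p/L)$ features lie outside the large groups. For every unit vector $v$, we have $p^{-1}\sum_j(\widehat a_j^\top v)^2\ge\lambda/2$. Hence some large group satisfies $|\bar a_G^\top v|\ge c$. Apply this $d$ times, each time with $v$ orthogonal to the averages already selected. It follows that the maximal determinant is at least $c^d$. Since the averages are bounded, the matrix $(\bar a_{G_1},\ldots,\bar a_{G_d})$ has smallest singular value at least $c$.

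Consider the map $(\eta_j)_{j\in G}\mapsto\bar\eta=\Phi^{-1}\{|G|^{-1}\sum_{j\in G}\Phi(\eta_j)\}$. Its partial derivatives are $\phi(\eta_j)/\{|G|\phi(\bar\eta)\}$, and $\bar\eta$ lies between the smallest and the largest $\eta_j$. If the $\eta_j$ are $O(\sqrt L)$ and differ by $O(L^{-3/2})$, these derivatives equal $\{1+O(1/L)\}/|G|$.

This has two consequences on the ball $\|z\|\le2\sqrt L$. First, $\nabla\Psi_k=\bar a_{G_k}+O(1/L)$, so $\Psi=(\Psi_1,\ldots,\Psi_d)$ satisfies
$$
\|\Psi(z)-\Psi(z')\|\ge c\|z-z'\|. \tag{15}
$$
Second, the true group probability $\pi_k(z)=|G_k|^{-1}\sum_{j\in G_k}\Phi(a_j^\top z-t_j)$ satisfies
$$
|\Phi^{-1}\{\pi_k(z)\}-\Psi_k(z)|\le C\beta\sqrt L. \tag{16}
$$

Fix $\gamma\in(0,1)$ with $\kappa\gamma<\min(\epsilon,\xi-\kappa)$. With probability tending to one, $\max_i\|Z_i\|^2\le2(1+\gamma)L$. Since $\|a_j\|^2\le\kappa$, we then have
$$
\pi_{ik}^*:=\min\{\pi_k(Z_i),1-\pi_k(Z_i)\}\ge n^{-\kappa(1+\gamma)-o(1)} .
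$$
In particular, $|G_k|\pi_{ik}^*$ is at least a positive power of $n$. Given $Z_i$, Bernstein's inequality shows that, with probability at least $1-2n^{-2}$,
$$
|\bar Y_{iG_k}-\pi_k(Z_i)|\le C\pi_{ik}^*\{L/(|G_k|\pi_{ik}^*)\}^{1/2}=o(\pi_{ik}^*).
$$
The derivative of $\Phi^{-1}$ at $x$ is at most $C/\min(x,1-x)$. Together with (16), this bounds the objective in Step 3 at the true factor $Z_i$ by
$$
C\Big\{\beta^2L+\max_k\frac{L}{|G_k|\pi_{ik}^*}\Big\}\le n^{-\nu+\kappa\gamma+o(1)} .
$$
The objective at $\widetilde Z_i$ is no larger. By (15) and the triangle inequality, $\|\widetilde Z_i-Z_i\|^2$ obeys the same bound up to a constant. Finally,
$$
p^{-1}\|\widehat B\widetilde Z_i-BZ_i\|^2\le C\|\widetilde Z_i-Z_i\|^2+C\beta^2L\le n^{-\nu+\epsilon}
$$
for large $n$. All estimates are uniform over $\Theta$. A union bound over the subjects in both halves completes the proof. ∎

## Appendix B. Verification Details

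### Appendix B.1. Proof of (F1)–(F3)

**Part 1.** Strict log-concavity of $\Phi$ gives $\psi''>0$. The identity $\Phi(v)=\phi(v)\int_0^\infty e^{vt-t^2/2}dt$ shows that $1-\psi''(v)$ and $-\psi'''(v)$ are the variance and the third central moment of the law with density proportional to $e^{vt-t^2/2}$ on $t>0$. Hence $\psi''<1$. For $v<0$, this law is stochastically smaller than the exponential law with rate $|v|$, so $|\psi'''(v)|\le C|v|^{-3}$.

For $v\ge0$, the first three derivatives of $\psi$ are bounded in absolute value by a polynomial times $\phi(v)$. The remaining claims in (F1) follow from $\psi''<1$ and $\ell'(v)=|\psi'(v)|+|\psi'(-v)|$.

**Part 2.** The even moments of $X$ are at most those of a standard normal variable, and $EX^2=1$. For $d\ge2$, its density on $|y|<\sqrt d$ is
$$
f_d(y)=f_d(0)(1-y^2/d)^{(d-3)/2},\qquad f_d(0)=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma\{(d-1)/2\}} .
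$$
Since $f_d(0)\to(2\pi)^{-1/2}$, the density bounds on $[-1,1]$ follow. They give $P(|X|\le y)\le Cy$ for all $y>0$, which is also true for $d=1$. Integration by parts gives $E\exp(-y^2X^2)\le C/y$. This proves (F2).

**Part 3.** For bounded $t$ and $k\le1/2$, the arguments in the definition of $G_k(y,t)$ satisfy $|y|/2-C\le|x|\le3|y|/2+C$. Hence $G_k(y,t)\le C\exp(-y^2/10)$, and (F2) gives $\bar N\le C$. For $d\ge2$,
$$
S\,EG_k(\alpha_jSX,t_j)=\frac1{\alpha_j}\int_{|y|\le\alpha_jS}G_k(y,t_j)f_d\Big(\frac y{\alpha_jS}\Big)dy+O\big(Se^{-cS^2}\big).
$$
As $k\to0$, $G_k(y,t)\to y^2w(y-t)$ uniformly on compact sets. As $y\to0$, $f_d(y)/f_d(0)\to1$ uniformly in $d\ge2$. The envelope $C\exp(-y^2/10)$ controls the tails of the integral, and (F3) follows.

### Appendix B.2. Proof of Lemma 1

We apply Le Cam's two-point argument along each ray and then use independence across subjects.

**Step 1.** Let $P^\pm$ be the law of the first row $Y_1$ given $Z_1=\{R\pm h(u)\}u$. Both laws are products of Bernoulli laws. Write their natural parameters as $\theta_j\pm\delta_j$, and let $P^0$ be the product law with natural parameters $\theta_j$. Put $\Upsilon(\theta)=\log(1+e^\theta)$, so that $\Upsilon''\{\ell(x)\}=\Phi(x)\Phi(-x)$. The mean value theorem gives
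$$
\sum_j\delta_j^2\max_{|\theta-\theta_j|\le|\delta_j|}\Upsilon''(\theta)\le V,\qquad V=V(R,u).
$$
Let $U=\sum_j\delta_j\{Y_{1j}-\Upsilon'(\theta_j)\}$. Then $E^0U^2\le V$, and Taylor's theorem gives $dP^\pm/dP^0\ge\exp(\pm U-V/2)$. By Jensen's inequality,
$$
\sum_y\min\{P^+(y),P^-(y)\}\ge E^0\exp(-|U|-V/2)\ge\exp(-V^{1/2}-V/2). \tag{17}
$$

**Step 2.** The direction of $Z_1$ has law $\mu$ and is independent of $\|Z_1\|$. The density of $\|Z_1\|$ at $R\ge\sqrt d$ is at least $e^{-R^2/2}/2$. This is immediate for $d=1$, and follows from $\Gamma(d/2)\le(d/2)^{d/2-1}$ for $d\ge2$.

Take any rule $M:\{0,1\}^p\to\mathbb R^p$. The two vectors $\{R\pm h(u)\}Bu$ are $2\delta\sqrt p$ apart. For each $y$, the value $M(y)$ therefore misses at least one of them by $\delta\sqrt p$ or more. Both maps $(R,u)\mapsto(R\pm h(u),u)$ are injective and preserve $dR\,d\mu$. Integrate the failure probability over the two images of the set of pairs $(R,u)$ specified in the lemma, and add the results. By (17),
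$$
2P\{\|M(Y_1)-BZ_1\|\ge\delta\sqrt p\}\ge\frac{\pi_0}2\,e^{H-L}. \tag{18}
$$

**Step 3.** Put $g(y)=\sup_{v\in\mathbb R^p}P(\|v-BZ_1\|<\delta\sqrt p\mid Y_1=y)$. Since (18) holds for every rule, $Eg(Y_1)\le1-\pi_0e^H/(4n)$. Given all the data and any randomization, the factors are independent, and the law of $Z_i$ depends only on $Y_i$. Consequently,
$$
P(\mathcal E<\delta^2)\le E\prod_{i=1}^ng(Y_i)=\{Eg(Y_1)\}^n\le\exp(-\pi_0e^H/4).\qquad∎
$$

### Appendix B.3. Proof of Lemma 2

**Step 1.** The entrywise bound in this step is standard; see Fan, Liu, Ning and Zou [10]. Consider the map from $(c_j,c_k,\sigma)\in\mathbb R^2\times(-1,1)$ to the two marginal success probabilities and the joint one. The derivative of the joint probability in $\sigma$ is a bivariate normal density, which is positive. The map is thus injective with a nonsingular triangular Jacobian, and is a diffeomorphism onto an open set.

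Since $|b_j^\top b_k|\le1-\tau_{\min}^2$, the true triples lie in a fixed compact set. The inverse map is Lipschitz on a fixed neighbourhood of its image. Hoeffding's inequality and a union bound now show that, with probability at least $1-1/n$, all estimated thresholds and correlations exist and have error at most $C(L/n)^{1/2}$.

**Step 2.** On this event, the symmetric matrix $\Xi=\widehat\Sigma-BB^\top$ has absolute row sums at most $1+Cp(L/n)^{1/2}\le C\beta p/d$. The same bound holds for $\|\Xi\|$. By Weyl's inequality, the diagonal entries of $\widehat\Lambda$ have order $p/d$. The eigenvector equation gives
$$
\widehat B=BO_1+\Xi\widehat B\widehat\Lambda^{-1},\qquad O_1=B^\top\widehat V\widehat\Lambda^{-1/2}.
$$
Here $O_1^\top O_1=I_d-\widehat\Lambda^{-1/2}\widehat V^\top\Xi\widehat V\widehat\Lambda^{-1/2}$. By the polar decomposition, $O_1$ is within $C\beta$ of an orthogonal matrix $O$.

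The matrix $\Xi\widehat B\widehat\Lambda^{-1}$ has spectral norm at most $C\beta(p/d)^{1/2}$. Each of its rows has norm at most $C\beta\max_k\|\widehat b_k\|$. For small $\beta$, this first gives $\max_k\|\widehat b_k\|\le2$. It then gives the row and spectral bounds for $\widehat BO^\top-B$. The remaining bounds follow from $\widehat\tau_j^2=1-\|\widehat b_j\|^2$, from $\widehat A={\rm diag}(\widehat\tau_j^{-1})\widehat B$, and from (A2). ∎
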